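# A note on the connectedness of union-free generic sets in the presence of ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** From every union-free generic (ufg) set of $m\ge 3$ partial orders, one order can be deleted so that a ufg set remains. This note asks what is left of this connectedness property when ties are allowed. For preorders, and also for weak orders, we show that at most $\lfloor m/\lceil\sqrt m\,\rceil\rfloor$ members have to be deleted, and that this bound is attained for every $m\ge 12$. The sizes of the ufg subsets, which form an interval for partial orders, can now have density tending to zero. For large $t$ we construct a ufg set of $t^2$ rankings, each with a single tied pair, for which these sizes are exactly the entries other than 1 of the $t\times t$ multiplication table. All of these entries must occur whenever a set of size $t^2$ attains the bound.

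## 1 Introduction

The ufg depth of Blocher et al. (2023) measures how central a partial order is in a sample. It is computed from the ufg subsets of the sample, and these are enumerated by adding one observation at a time. The procedure relies on the *connectedness property*: a ufg set of size $m\ge3$ has a ufg subset of size $m-1$. Schollmeyer and Blocher (2023) devote a note to this property, and a corrected proof is given by Blocher et al. (2024).

The argument in that note uses the fact that a partial order has no cycles. Ties are cycles, and they occur in applications. Rodemann and Blocher (2024) leave out three of 24 benchmark functions because of ties, and they name a ufg depth for preorders as possible future work. The definition of ufg sets carries over without change. As far as we know, it has not been asked whether connectedness does.

It does not. The four rankings

$$
\begin{aligned}
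p_{11}&:\ a_2<a_1\sim b_1<b_2, &\qquad p_{12}&:\ a_2<a_1\sim b_2<b_1,\\
p_{21}&:\ a_1<a_2\sim b_1<b_2, &\qquad p_{22}&:\ a_1<a_2\sim b_2<b_1
\end{aligned}\tag{1}
$$

form a ufg set, but no three of them do. We determine the exact extent of this failure, and we prove a weaker property that is still sufficient for enumeration.

Several ideas come from earlier work. Distinguishing attributes, and the strategy of shrinking a relation until a member becomes redundant, are taken from Schollmeyer and Blocher (2023). Moving between relations one pair at a time is the idea behind the well-graded families of Doignon and Falmagne (1997). Erdős's multiplication table is also known to appear as the set of sizes of the induced subgraphs of a complete bipartite graph, see Narayanan et al. (2017).

Section 2 introduces the relations and their formal context, and Section 3 defines ufg sets for them. Section 4 states and proves the two main theorems.

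## 2 Preliminaries: Orders with ties and their formal context

Let $\mathcal X$ be a finite set of at least two items, and write $[t]=\{1,\dots,t\}$.

**Definition 1 (Preorder, weak order).** A **preorder** is a reflexive and transitive relation $p\subseteq\mathcal X\times\mathcal X$. We write $x\le_p y$ for $(x,y)\in p$. Two items are **tied**, $x\sim_p y$, if $x\le_p y$ and $y\le_p x$. The equivalence classes of $\sim_p$ are the **classes** of $p$, and $p$ induces a partial order on them. A **weak order** is a preorder in which any two items are comparable. A **linearization** of $p$ is a weak order that contains $p$ and has the same classes.

The linearizations of $p$ correspond to the linear extensions of the partial order on its classes. In particular, they exist.

Let $\mathcal Q$ be the set of all preorders and $\mathcal W$ the set of all weak orders on $\mathcal X$. Throughout, the **ground space** $G$ is either $\mathcal Q$ or $\mathcal W$. We take the elements of $G$ as the objects of a formal context, with the attributes "$x\le y$" and "$x\not\le y$" for $x\neq y$. This is the scaling that Blocher et al. (2022) use for partial orders. For nonempty $S\subseteq G$ put

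$$\underline S=\bigcap_{p\in S}p,\qquad \overline S=\bigcup_{p\in S}p .$$

The relation $\underline S$ is a preorder. The closure operator of the context is

$$\gamma(S)=\{q\in G\mid \underline S\subseteq q\subseteq\overline S\},\qquad\gamma(\emptyset)=\emptyset .$$

## 3 Generic and union-free sets

As for partial orders, a set $S\subseteq G$ is **union-free generic**, or **ufg**, if it satisfies two conditions:

- (C1) $S\subsetneq\gamma(S)$.
- (C2) $\gamma(S)$ is not a union of hulls $\gamma(R)$ of proper subsets $R\subsetneq S$.

Sets with fewer than two members violate (C1). In abstract convexity, (C2) is known as Carathéodory independence.

**Definition 2 (Spectrum, gap).** The **spectrum** of a ufg set $S$ is

$$\operatorname{spec}(S)=\{|R| : R\subseteq S \text{ is ufg}\}.$$

For $|S|\ge3$, the **gap** of $S$ is the least $d\ge1$ with $|S|-d\in\operatorname{spec}(S)$.

Theorem 1(a) shows that the gap is well defined. In the ground space of partial orders, connectedness says that the gap is always 1, so the spectrum is $\{2,\dots,|S|\}$.

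## 4 The connectedness property with ties

### 4.1 Statement of the main theorems

Both theorems hold for $G=\mathcal Q$ and for $G=\mathcal W$. Put

$$g(m)=\left\lfloor \frac{m}{\lceil\sqrt m\,\rceil}\right\rfloor,\qquad \mathcal T_t=\{uv\mid u,v\in[t]\}\setminus\{1\}.$$

**Theorem 1 (Connectedness with ties).** *Let $S\subseteq G$ be a ufg set of size $m\ge3$.*

*(a) $S$ is the disjoint union of a ufg set $R$ and a set $T$ with $1\le|T|\le\sqrt m$, such that every subset of $T$ with at least two members is ufg.*

*(b) The gap of $S$ is at most $g(m)$.*

*(c) For every $m\ge12$, some ufg set of $m$ weak orders on a suitable item set has gap $g(m)$.*

For $m=t^2$ the bound equals $t$. In this case we also determine the smallest possible spectrum of a set that attains it.

**Theorem 2 (The multiplication table).**

*(a) If $S\subseteq G$ is a ufg set of size $t^2\geq 4$ with gap $t$, then $\operatorname{spec}(S)\supseteq\mathcal T_t$.*

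*(b) For all sufficiently large $t$ there is a ufg set $S$ of $t^2$ weak orders on $2t$ items, each with exactly one tied pair, such that $\operatorname{spec}(S)=\mathcal T_t$.*

By Ford (2008, Corollary 3), with $m=t^2$,

$$|\mathcal T_t|\asymp\frac{m}{(\log m)^{\delta}(\log\log m)^{3/2}},\qquad \delta=1-\frac{1+\log\log2}{\log 2}=0.086\ldots$$

Thus almost all sizes below $m$ are missing in Theorem 2(b). The first missing size is the least prime above $\sqrt m$.

On this sample, adding one observation at a time finds no ufg set with more than $\sqrt m+1$ members, see Remark 3. Theorem 1(a) repairs the procedure. Start a list with the singletons, and repeatedly add every disjoint union of two listed sets that is ufg. By induction on the size, every ufg subset of the sample is eventually listed.

**Remark 1.** We do not prove that $\mathcal T_t$ is the smallest spectrum among *all* ufg sets of size $t^2$. For arbitrary ufg sets, Theorem 1 only guarantees on the order of $\sqrt m$ different sizes. For comparison, a bipartite graph with $m$ edges has induced subgraphs of $\Omega(m/(\log m)^{12})$ different sizes (Narayanan et al., 2017).

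### 4.2 Preparatory definitions and lemmas

**Definition 3.** Let $|S|\ge2$ and $q\in\gamma(S)$. A pair $e\in\mathcal X\times\mathcal X$ **distinguishes** $p\in S$ with respect to $q$ if one of the following holds:

- $e$ lies in $q$ and in $p$, but in no other member of $S$ (a **positive** pair);
- $e$ lies neither in $q$ nor in $p$, but in every other member of $S$ (a **negative** pair).

Let $\operatorname{Red}(q)$ be the set of members without a distinguishing pair. We call $q$ a **witness** of $S$ if $\operatorname{Red}(q)=\emptyset$.

The formula for $\gamma$ gives

$$p\in\operatorname{Red}(q)\iff q\in\gamma(S\setminus\{p\}).\tag{2}$$

The first lemma transfers Lemmas 1 and 2 of Schollmeyer and Blocher (2023) to our ground spaces.

**Lemma 1.** *A set $S\subseteq G$ with $|S|\ge2$ is ufg if and only if it has a witness.*

*Proof.* Since $\gamma$ is isotone, (C2) says that some $q\in\gamma(S)$ lies in none of the hulls $\gamma(S\setminus\{p\})$. By (2), this means that $q$ is a witness. As $|S|\ge2$, such a $q$ is not a member of $S$, so (C1) follows. ∎

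**Remark 2.** We can now check example (1). The relation that ties all four items is a witness, since $(b_j,a_i)$ lies only in $p_{ij}$.

By symmetry, it remains to rule out a witness $q$ of $\{p_{11},p_{12},p_{21}\}$. Only $(b_1,a_1)$ can distinguish $p_{11}$, so $a_2\le_q b_1\le_q a_1$. Then $p_{21}$ must be distinguished by $(b_1,a_2)$ or $(a_1,a_2)$, and both give $b_1\le_q a_2$. In the same way, $p_{12}$ forces $b_2\le_q a_1$. Hence $b_2\le_q a_1\le_q b_1\le_q a_2$, but $(b_2,a_2)$ lies in none of the three rankings.

**Lemma 2.** *If $q\in\gamma(S)$ and $1\le|\operatorname{Red}(q)|\le|S|-2$, then there is a ufg set $R\subsetneq S$ with $S\setminus R\subseteq\operatorname{Red}(q)$.*

*Proof.* Take an inclusion-minimal $R\subseteq S$ with $q\in\gamma(R)$. By (2), $R\ne S$ and $S\setminus R\subseteq\operatorname{Red}(q)$. So $|R|\ge2$, and $q$ is a witness of $R$ by minimality. ∎

**Lemma 3.** *Let $G=\mathcal W$, and let $r$ be a preorder with $\underline S\subseteq r\subseteq\overline S$. Then every linearization $q$ of $r$ lies in $\gamma(S)$.*

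*Proof.* Suppose that $(x,y)\in q\setminus\overline S$. The members of $S$ are weak orders, so $(y,x)\in\underline S\subseteq q$. Thus $x$ and $y$ are tied in $q$, and hence in $r$. This contradicts $r\subseteq\overline S$. ∎

The next lemma is our main source of ufg sets.

**Lemma 4.** *Let $J\subseteq G$ with $|J|\ge2$, and let $Z,Y\subseteq\mathcal X$ satisfy $Z\times Y\subseteq\overline J$. If every member of $J$ contains a pair of $Z\times Y$ that lies in no other member of $J$, then $J$ is ufg.*

*Proof.* Let $Z^\downarrow$ be the down-set of $Z$ and $Y^\uparrow$ the up-set of $Y$ in the preorder $\underline J$. Put

$$r=\underline J\cup(Z^\downarrow\times Y^\uparrow).$$

If one of two consecutive pairs of $r$ lies in $Z^\downarrow\times Y^\uparrow$, then so does their composition. Hence $r$ is a preorder.

A member of $J$ that contains $(z,y)$ also contains every $(u,v)$ with $u\le_{\underline J}z$ and $y\le_{\underline J}v$. Therefore $r\subseteq\overline J$. Take $q=r$ if $G=\mathcal Q$, and a linearization of $r$ if $G=\mathcal W$. Then $q\in\gamma(J)$, by Lemma 3 in the second case. Since $Z\times Y\subseteq q$, it is a witness. ∎

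The following two lemmas treat witnesses without and with new ties. The first shows that only ties of the witness that are not shared by all members can obstruct connectedness.

**Lemma 5.** *Let $|S|=m\ge3$. If $S$ has a witness $q$ with the same classes as $\underline S$, then $S$ has a ufg subset of size $m-1$.*

*Proof.* Call two elements of $\gamma(S)$ *adjacent* if their symmetric difference is $C\times C'$ for two classes $C,C'$ of $\underline S$. All pairs of $C\times C'$ lie in the same members of $S$. Since $m\ge3$, these pairs together distinguish at most one member.

So if $q'$ is adjacent to a witness, then $|\operatorname{Red}(q')|\le1$. If equality occurs, Lemma 2 proves the claim. We may therefore assume that everything reachable from $q$ by adjacent steps is a witness. Fix $p\in S$ and put $S'=S\setminus\{p\}$. We show that $S'$ is ufg.

**Case i): $G=\mathcal Q$.** If $q\ne\underline S$, then some covering pair $(C,C')$ of classes of $q$ is not ordered in this way by $\underline S$. Deleting $C\times C'$ gives an adjacent preorder with the same classes. By repeating this step we reach $\underline S$, which is therefore a witness.

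All distinguishing pairs with respect to $\underline S$ are negative. A negative pair of $p'\in S'$ is also absent from $\underline{S'}$. Hence $\underline{S'}$ is a witness of $S'$.

**Case ii): $G=\mathcal W$.** Here $q$ is a linearization of $\underline S$. Any two linear extensions of a finite partial order are connected by swaps of neighboring incomparable elements. If two linearizations differ by such a swap, their union is a weak order in $\gamma(S)$ that is adjacent to both. So every linearization of $\underline S$ is a witness.

Let $q'$ be a linearization of $\underline{S'}$. It lies in $\gamma(S')$ by Lemma 3. Inside each class of $q'$, arrange the classes of $\underline S$ according to a linear extension. This gives a linearization $q''\subseteq q'$ of $\underline S$. It agrees with $q'$ on pairs of items from different classes of $q'$.

Let $e$ distinguish $p'\in S'$ within $S$ with respect to $q''$. If $e$ is positive, then $e\in q'$. If $e$ is negative, then $e\notin p'$. Its two items therefore lie in different classes of $\underline{S'}$, so $e\notin q''$ implies $e\notin q'$. Thus $q'$ is a witness of $S'$. ∎

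**Lemma 6.** *Let $q$ be an inclusion-minimal witness of $S$, and suppose that its classes differ from those of $\underline S$. Then there are nonempty sets $Z,Y\subseteq\mathcal X$ and nonempty subsets $L_z$ $(z\in Z)$ and $L^y$ $(y\in Y)$ of $S$ with the following properties.*

*(a) Each of these subsets equals $\operatorname{Red}(q')$ for some $q'\in\gamma(S)$.*

*(b) The sets $L_z$ are pairwise disjoint, and so are the sets $L^y$.*

*(c) For each $p\in L_z$ there is $y\in Y$ such that $p$ is the only member of $S$ containing $(z,y)$. For each $p\in L^y$ there is $z\in Z$ with the same property.*

*Proof.* Write $\le$ for $\underline S$ and $[x]$ for its classes. Some class $K$ of $q$ is a union of at least two of these. Let $Z$ contain one item from each class that is maximal within $K$ with respect to $\le$. Let $Y$ contain one item from each class that is minimal within $K$. For $z\in Z$ put

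$$q_z=q\setminus\big([z]\times(K\setminus[z])\big).$$

This replaces $K$ by two classes, with $[z]$ directly above $K\setminus[z]$, and changes nothing else. So $q_z\in G$. Since $[z]$ is maximal, no pair of $\underline S$ is deleted, and thus $q_z\in\gamma(S)$. By the minimality of $q$, the set $L_z=\operatorname{Red}(q_z)$ is nonempty.

Let $p\in L_z$. It has distinguishing pairs with respect to $q$, and all of them must have been deleted. They are therefore positive and lie in $[z]\times K$. This proves that the sets $L_z$ are disjoint.

Take such a pair $(z',x)$, and choose $y\in Y$ with $y\le x$. Since $K\times K\subseteq q\subseteq\overline S$, some member contains $(z,y)$. Every such member also contains $(z',x)$, because $z'\le z$ and $y\le x$. Hence $p$ is the only one.

The sets $L^y$ are obtained dually, by deleting $(K\setminus[y])\times[y]$ from $q$. ∎

Both of our constructions use items $a_i\in A$ and $b_j\in B$, where $A$ and $B$ are disjoint, and weak orders that contain $A\times B$. We call $i$ a *row* and $j$ a *column*.

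**Lemma 7.** *If a preorder $q$ contains $A\times B$, then there are a set $U$ of rows and a set $V$ of columns, both empty or both nonempty, such that*

$$b_j\le_q a_i\iff (i,j)\in U\times V .$$

*Proof.* If $b_j\le_q a_i$ and $b_{j'}\le_q a_{i'}$, then $b_j\le_q a_i\le_q b_{j'}\le_q a_{i'}$. ∎

### 4.3 Proof of Theorem 1

**Proof of (a).** Let $q$ be an inclusion-minimal witness of $S$. If it has the same classes as $\underline S$, then Lemma 5 gives the claim with $|T|=1$.

Otherwise apply Lemma 6, and let $\ell$ be the smallest size among all sets $L_z$ and $L^y$. Part (c) of that lemma gives $|L_z|\le|Y|$ and $|L^y|\le|Z|$. Together with part (b), this yields

$$\ell\le|Y|,\qquad \ell\le|Z|,\qquad \ell\,|Y|\le m,\qquad \ell\,|Z|\le m.\tag{3}$$

Hence $\ell\le\lfloor\sqrt m\rfloor\le m-2$. By Lemma 2 there is a ufg set $R\subsetneq S$ such that $T=S\setminus R$ lies in one of these sets of size $\ell$, say in $L_z$.

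Let $J\subseteq T$ with $|J|\ge2$. Choose one item $y$ for each $p\in J$ as in Lemma 6(c), and collect these items in $Y'$. Lemma 4, applied to $\{z\}\times Y'$, shows that $J$ is ufg. The case $T\subseteq L^y$ is dual.

**Proof of (b).** Let $d$ be the gap of $S$. Since $g(m)\ge1$, we may assume $d\ge2$. Then we are in the situation of Lemma 6, and $d\le\ell$. We claim that

$$m=d^2\quad\text{or}\quad m\ge d(d+1).\tag{4}$$

**Case i):** $|Y|>d$ or $|Z|>d$. Then (3) gives $m\ge d(d+1)$.

**Case ii):** $|Y|=|Z|=d$. Then every $L_z$ has exactly $d$ members. By Lemma 6(b) and (c), each $(z,y)\in Z\times Y$ lies in exactly one member $p_{zy}$ of $S$, and these $d^2$ members are distinct. By Lemma 4,

$$\{p_{zy}\mid z\in Z',\,y\in Y'\}\ \text{ is ufg whenever } Z'\subseteq Z,\ Y'\subseteq Y,\ |Z'||Y'|\ge2.\tag{5}$$

In particular, $d^2\in\operatorname{spec}(S)$. By the definition of the gap, $m=d^2$ or $m-d^2\ge d$. This proves (4).

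Put $h=\lceil\sqrt m\,\rceil$. If $h\le d+1$, then (4) gives $dh\le m$. If $h\ge d+2$, then $dh\le h(h-2)<(h-1)^2<m$. In both cases $d\le g(m)$.

**Proof of (c).** Let $m\ge12$, and put

$$h=\lceil\sqrt m\,\rceil,\qquad k=\lceil m/h\rceil,\qquad s=kh-m,\qquad g=g(m).$$

Then $g\ge3$ and $0\le s\le h-1\le k\le h$. Moreover, $k=g$ if $s=0$, and $k=g+1$ otherwise.

Take a board with $k$ rows and $h$ columns, and remove the *holes* $(j,j)$ for $j\le s$. There remain $m$ *cells*. Every *line*, that is, every row or column, has at least $g$ cells.

Let $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_h\}$. For a cell $(i,j)$ put $A_{ij}=\{a_i,a_j\}$ if $j\le s$, and $A_{ij}=\{a_i\}$ otherwise. Let $p_{ij}$ be the weak order with the three classes

$$A\setminus A_{ij}\ <\ A_{ij}\cup\{b_j\}\ <\ B\setminus\{b_j\},$$

and let $S$ be the set of these orders. The table shows the middle classes for $m=14$.

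| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=1$ | hole | $a_1,a_2,b_2$ | $a_1,b_3$ | $a_1,b_4$ |
| $i=2$ | $a_1,a_2,b_1$ | hole | $a_2,b_3$ | $a_2,b_4$ |
| $i=3$ | $a_1,a_3,b_1$ | $a_2,a_3,b_2$ | $a_3,b_3$ | $a_3,b_4$ |
| $i=4$ | $a_1,a_4,b_1$ | $a_2,a_4,b_2$ | $a_4,b_3$ | $a_4,b_4$ |

Every member contains $A\times B$, and the *own pair* $(b_j,a_i)$ of $p_{ij}$ lies in no other member. Each remaining pair $e$ of distinct items singles out a set $N(e)$ of members:

1. A hole pair $(b_x,a_x)$ lies exactly in the members of column $x$.
2. The pair $(b_y,b_x)$ is absent exactly from the members of column $x$.
3. The pair $(a_x,a_y)$ is absent exactly from those $p_{ij}$ with $a_x\in A_{ij}$ and $a_y\notin A_{ij}$.

In particular, $B\times A\subseteq\overline S$, so $S$ is ufg by Lemma 4.

Consider a pair of the third kind. If $x>s$, then $N(e)$ lies in row $x$ and has at least $g$ members. If $x\le s$, it has at least $(h-2)+(k-2)\ge2g-2>g$ members. Thus for all three kinds $|N(e)|\ge g$, and in case of equality $N(e)$ lies in a line. Also, $N(e)$ always lies in the union of one row and one column. So at least $2(g-1)>g$ members lie outside $N(e)$.

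Suppose that $J=S\setminus D$ is ufg, where $1\le|D|\le g-1$. Let $q$ be a witness of $J$, with $U$ and $V$ as in Lemma 7. Since $|J|\geq 3$, an own pair can only distinguish its owner.

At least two members of $J$ lie outside each $N(e)$. So a pair $e$ of the three kinds can distinguish $p\in J$ only if $J\cap N(e)=\{p\}$. This forces

$$|N(e)|=g,\qquad D=N(e)\setminus\{p\}.\tag{6}$$

The own pair of a member of $D$ is not in $q$. Hence some row is not in $U$, or some column is not in $V$. This line contains a member of $J$, and that member is not distinguished by its own pair. So (6) occurs.

As $|D|=g-1\ge2$, there is a unique line $\Lambda$ containing $D$. By (6), the only member of $J$ that a pair of the three kinds can distinguish is a member of $\Lambda$. All members outside $\Lambda$ are therefore distinguished by their own pairs. Every line other than $\Lambda$ contains such a member. It follows that $U$ and $V$ contain all rows and columns except $\Lambda$.

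Take $p\in J\cap\Lambda$. It must be distinguished by a pair $e$ with $N(e)\subseteq\Lambda$.

- If $\Lambda$ is row $x$, then $e$ is a negative pair $(a_x,a_y)$. But $a_x\le_q b_1\le_q a_y$.
- If $\Lambda$ is column $x$, then $e$ is the positive pair $(b_x,a_x)$ or a negative pair $(b_y,b_x)$. But $(b_x,a_x)\notin q$, and $b_y\le_q a_1\le_q b_x$.

Both cases are contradictory. So the gap of $S$ is at least $g$, and by (b) it equals $g$. ∎

### 4.4 Proof of Theorem 2

**Proof of (a).** In the proof of Theorem 1(b) we now have $d=t$ and $m=d^2$. This excludes Case i), and (5) gives the claim. ∎

For (b) we need a construction in which all large ufg subsets are of the form (5). An *axis* is a linear order $\pi$ on $[t]$. For $i\in[t]$, let $\pi[i]$ be obtained from $\pi$ by reversing the final segment that starts at $i$. This is a single-peaked order in the sense of Black (1948), with top element $i$. For $x<_\pi y$ we have

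$$x<_{\pi[i]}y\iff x<_\pi i.\tag{7}$$

Let $c=\lceil\sqrt t\,\rceil$. Choose axes $\pi_1,\dots,\pi_c$ and labels $\lambda_{ij}\in[c]$ for $i,j\in[t]$. On $A=\{a_1,\dots,a_t\}$ and $B=\{b_1,\dots,b_t\}$, define the weak order $p_{ij}$ as follows:

- order $A$ according to $\pi_{\lambda_{ij}}[i]$, so that $a_i$ is at the top of $A$;
- order $B$ according to the reverse of $\pi_{\lambda_{ij}}[j]$, so that $b_j$ is at the bottom of $B$;
- place $A$ below $B$, with the single tie $a_i\sim b_j$.

Let $S$ be the set of these $t^2$ orders. The pair $(b_j,a_i)$ lies only in $p_{ij}$. By Lemma 4, every *rectangle* $\{p_{ij}\mid i\in U,\,j\in V\}$ with at least two members is ufg. So $S$ is ufg and $\operatorname{spec}(S)\supseteq\mathcal T_t$.

Call a rectangle *unanimous* if one of the following holds:

- there are distinct $x,y\notin U$ such that all its members rank $a_y$ below $a_x$;
- there are distinct $x,y\notin V$ such that all its members rank $b_x$ below $b_y$.

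**Lemma 8.** *Let $J\subseteq S$ be ufg with $|J|\ge3$. Then $J$ is a rectangle, or it consists of a possibly empty unanimous rectangle and at most $4c$ further members.*

*Proof.* Let $q$ be a witness of $J$, with $U$ and $V$ as in Lemma 7. Since $q\subseteq\overline J$, the rectangle $J_0$ given by $U$ and $V$ is contained in $J$.

Let $p\in J\setminus J_0$. No pair of $A\times B$ distinguishes $p$. No pair of $B\times A$ does either: a positive one would put $p$ into $J_0$, and a negative one would lie in at least two members. So $p$ is distinguished within $A$ or within $B$. The two cases are dual, and we treat the first.

All members are linear on $A$. Hence there are $x\ne y$ such that $p$ ranks $a_x$ below $a_y$, all other members of $J$ rank $a_y$ below $a_x$, and

$$(a_x,a_y)\in q\quad\text{or}\quad(a_y,a_x)\notin q.\tag{8}$$

We have $y\notin U$, since otherwise a member of $J_0$ would have $a_y$ at the top of $A$. Suppose that $x\in U$, and take $j\in V$. Then $a_y\le_q b_j\le_q a_x$, so (8) gives $a_x\le_q a_y$. Thus $b_j\le_q a_y$, which contradicts $y\notin U$. So $x\notin U$ as well, and $J_0$ is unanimous.

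It remains to count the members distinguished within $A$. Suppose that three of them have the same label, with axis $\pi$ and rows $i\le_\pi i'\le_\pi i''$. By (7), on every pair of items of $A$ the middle member agrees with one of the other two. This is a contradiction. So at most $2c$ members are distinguished within $A$, and likewise at most $2c$ within $B$. ∎

We use Hoeffding's (1963) inequality: a sum of at most $n$ independent $\{0,1\}$-variables exceeds its mean by more than $\varepsilon n$ with probability at most $e^{-2\varepsilon^2n}$.

**Lemma 9.** *For large $t$, the axes and labels can be chosen so that every unanimous rectangle has at most $0.9\,t$ members.*

*Proof.* First choose the axes independently and uniformly. For distinct $i,x,y$, the event $y<_{\pi[i]}x$ has probability $1/2$ by symmetry. The probability that for some triple it holds for more than $0.6c$ of the axes is at most $t^3e^{-0.02c}$, which tends to 0. Fix axes for which this happens for no triple.

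Now choose the labels independently and uniformly. Fix $x\ne y$. Call $(i,j)$ *marked* if $i\notin\{x,y\}$ and $p_{ij}$ ranks $a_y$ below $a_x$. These events are independent, and each has probability at most $0.6$. Put $w=\lceil5\ln t\rceil$.

Since $0.6^w\le t^{-5/2}$, a fully marked $w\times w$ rectangle exists with probability at most

$$t^{2w}\,0.6^{w^2}\le t^{-w/2}.$$

Next fix $r$ rows, where $1\le r<w$. The expected number of columns that are marked in all of them is at most $0.6^r\,t\le0.72\,t/r$. This number exceeds $0.9\,t/r$ with probability at most

$$e^{-2(0.18/r)^2t}\le e^{-0.06\,t/w^2}.$$

The same holds with rows and columns exchanged. There are at most $2t^w$ ways to choose fewer than $w$ rows or fewer than $w$ columns.

The second kind of unanimous rectangle is treated dually. Summing over both kinds and all $x,y$, the lemma's conclusion fails with probability at most

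$$2t^2\left(t^{-w/2}+2t^we^{-0.06\,t/w^2}\right),$$

which tends to 0. ∎

**Proof of (b).** Choose the axes and labels as in Lemma 9, with $t$ so large that $0.9\,t+4c\le t$. By Lemma 8, every ufg subset of $S$ with more than $t$ members is a rectangle, so its size lies in $\mathcal T_t$. The numbers $2,\dots,t$ also lie in $\mathcal T_t$. Hence $\operatorname{spec}(S)=\mathcal T_t$. ∎

**Remark 3.** A ufg subset of this set with more than $t+1$ members is a rectangle with both sides of length at least two. Deleting one member leaves more than $t$ members, and these do not form a rectangle. So no such set arises from a ufg set by adding a single observation.

## References

D. Black (1948). On the rationale of group decision-making. *Journal of Political Economy* 56, 23–34.

H. Blocher, G. Schollmeyer and C. Jansen (2022). Statistical models for partial orders based on data depth and formal concept analysis. In *Information Processing and Management of Uncertainty in Knowledge-Based Systems*, 17–30. Springer.

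H. Blocher, G. Schollmeyer, C. Jansen and M. Nalenz (2023). Depth functions for partial orders with a descriptive analysis of machine learning algorithms. *Proceedings of Machine Learning Research* 215, 59–71.

H. Blocher, G. Schollmeyer, M. Nalenz and C. Jansen (2024). Comparing machine learning algorithms by union-free generic depth. *International Journal of Approximate Reasoning*. arXiv:2312.12839.

J.-P. Doignon and J.-C. Falmagne (1997). Well-graded families of relations. *Discrete Mathematics* 173, 35–44.

K. Ford (2008). The distribution of integers with a divisor in a given interval. *Annals of Mathematics* 168, 367–433.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

B. Narayanan, J. Sahasrabudhe and I. Tomon (2017). The multiplication table problem for bipartite graphs. *Combinatorica* 37. arXiv:1410.4532.

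J. Rodemann and H. Blocher (2024). Partial rankings of optimizers. *ICLR 2024, Tiny Papers*. arXiv:2402.16565.

G. Schollmeyer and H. Blocher (2023). A note on the connectedness property of union-free generic sets of partial orders. arXiv preprint, with corrigendum.
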